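# Placing b Tolls in a Single-Commodity Network: A Fixed-Parameter Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cardinality constrained toll problem, a planner chooses at most $b$ edges of a congested network and a toll for each of them. The goal is to minimize the total travel time at the induced Wardrop equilibrium. Harks, Kleinert, Klimm and Möhring proved the problem hard and proposed heuristics for small $b$. We give a randomized approximation scheme for arbitrary directed single-commodity networks whose latencies are polynomials of degree at most $p$ with non-negative coefficients. It uses at most $b$ tolls, comes within a factor $1+\varepsilon$ of the best $b$ tolls, and runs in time $F(b,p,\varepsilon)\,N^{O(1)}$ on inputs of length $N$. The exponent is an absolute constant, while $F$ is very large. Unless FPT = W[1], no such scheme exists for four commodities with affine latencies and a prescribed set of candidate edges.

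## 1 Introduction

Marginal cost tolls make selfish traffic efficient, but they may have to be charged on every road [4]. A city can usually afford only a few toll points. It must then decide where to put them and how much to charge, taking into account that drivers will evade them [15].

Harks, Kleinert, Klimm and Möhring [9] formalized this decision as the *cardinality constrained toll problem*. They showed that, with three commodities and general convex latencies, it has no constant-factor approximation unless P = NP. Their experiments suggest that small budgets are the interesting case. On networks with up to several thousand edges, 25 heuristically placed tolls often removed most of the efficiency loss.

For such budgets, enumerating all $m^b$ sets of locations among $m$ edges is out of the question. Choosing locations one at a time can fail, since a toll may be useless until its detours are tolled as well. We show that for a single commodity with polynomial latencies the enumeration can be avoided, at an arbitrarily small loss in travel time.

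### 1.1 Related Work

For a prescribed set of tolled edges, Hoefer, Olbrich and Skopalik [11] proved NP-hardness with two commodities and solved the case of parallel edges with affine latencies. Harks et al. [9] gave additive approximation algorithms for parallel edges with more general latencies. On general networks, charging nothing is optimal up to the price of anarchy, which is $4/3$ for affine latencies [14].

The minimum tollbooth problem of Hearn and Ramana [10] asks for the fewest tolls that induce the system optimum. Basu, Lianeas and Nikolova [2] proved it hard to approximate within $1.1377$ for a single commodity and solved it on series-parallel graphs. There the flow to be induced is known in advance, whereas here it is not. The related problem of deleting $b$ edges to lengthen a shortest path is W[1]-hard in its exact form [8], see also [3].

Our closest methodological predecessor is the flow-augmentation technique of Kim, Kratsch, Pilipczuk and Wahlström [12]. We take two ideas from it: adding infinite arcs that an unknown cut respects, and making two orders on the candidate edges agree. We also use the representation of convex potential problems as cuts in a time-expanded network [1, 7], the sunflower lemma [6], and Chan's method of summing over regions bounded by monotone step functions [5].

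### 1.2 Results and Paper Outline

We allow the input to restrict tolls to a candidate set $T$. The problem of [9] is the case in which every edge is a candidate. Let OPT be the infimum of the total travel time over all toll vectors supported on at most $b$ edges of $T$ and all their equilibria.

**Theorem 1.1.** *There are a computable function $F$ and a randomized algorithm with the following property. The input is a directed single-commodity network whose latencies are polynomials of degree at most $p$ with non-negative rational coefficients, together with $T$, $b$ and $\varepsilon>0$. In time $F(b,p,\varepsilon)N^{O(1)}$, where $N$ is the input length, the algorithm returns non-negative tolls on at most $b$ edges of $T$. With probability at least $1/2$, every equilibrium under these tolls has total travel time at most $(1+\varepsilon)\mathrm{OPT}$.*

There is no assumption on the topology or on the edges that carry flow. We know of no earlier algorithm that beats the price of anarchy on these networks with an exponent independent of $b$.

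Section 2 bounds travel time by means of node potentials, and Section 3 turns potentials into cuts. In Section 4 we guess an ordered list of candidates for each toll. Edges before the correct candidate have low potential, and edges after it have high potential. Once these inequalities are imposed, the choice of locations becomes a minimum cut problem.

This does not suffice, because the imposed inequalities act like roads that do not exist. A placement may look good only because traffic uses those roads. Section 5, the core of the paper, constructs a short formula that detects such placements. In Section 6 we find, by counting, a placement that the formula does not reject. That section also contains the hardness result for four commodities.

## 2 Preliminaries

Let $G=(V,E)$ have $m$ edges, source $s$ and sink $t$. We scale the demand to $1$ and assume $b,p\ge1$ and $\varepsilon\le1$. Flows use simple paths, so $f_e\le1$. The cost of a flow is $C(f)=\sum_e f_e\ell_e(f_e)$. A flow is an *equilibrium* for tolls $\tau\ge0$ if it uses only shortest paths with respect to $\ell_e(f_e)+\tau_e$.

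By subdividing edges, we assume that every edge of $T$ has latency zero. By adding two edges of latency zero, we assume that $s$ and $t$ are each incident with only one edge, which is not in $T$.

A *constant* is a computable function of $b,p,\varepsilon$. The $O$-notation hides such constants, except in exponents of $N$. Polynomial time means a constant times $N^{O(1)}$. Note that $2^{O((\log\log N)^c)}=O(N)$ for every constant $c$.

Put $\Phi_e(z)=\int_0^z\ell_e$ and $\Phi(f)=\sum_e\Phi_e(f_e)$. The equilibria for $\tau$ are the minimizers of the convex program [4]
$$W(\tau)=\min_f\ \Phi(f)+\tau\cdot f .$$
Since $\Phi\le C\le(p+1)\Phi$, we have $W(0)\le\mathrm{OPT}\le(p+1)W(0)$. We may assume $W(0)>0$.

For a potential $\pi\in\mathbb R^V$ and an edge $e=(v,w)$, write $\partial_e\pi=\pi_w-\pi_v$. Define
$$\Psi_e(z)=\max_{0\le y\le1}\big(yz-\Phi_e(y)\big)=\int_0^1(z-\ell_e(y))^+dy,\qquad \Psi(\pi,\tau)=\sum_e\Psi_e(\partial_e\pi-\tau_e).$$

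The *potential of an equilibrium* $f$ is the distance from $s$ under $\ell(f)+\tau$, truncated at the distance of $t$. It satisfies $\partial_e\pi\le\ell_e(f_e)+\tau_e$, with equality if $f_e>0$. Hence, if $X\subseteq T$ contains the support of $\tau$,
$$\pi_t=C(f)+\tau\cdot f,\qquad \sum_{e\notin X}\Psi_e(\partial_e\pi)=C(f)-\Phi(f).\tag{1}$$

**Lemma 2.1.** *For all tolls $\tau$, potentials $\pi$ and $\eta\in(0,1)$, every equilibrium $f$ for $(1-\eta)\tau$ satisfies*
$$\eta(1-\eta)^p\,C(f)\le W((1-\eta)\tau)+\Psi(\pi,\tau)-(1-\eta)(\pi_t-\pi_s).\tag{2}$$

*Proof.* Let $f'=(1-\eta)f$. The definition of $\Psi$ gives $\Phi(f')+\tau\cdot f'+\Psi(\pi,\tau)\ge(1-\eta)(\pi_t-\pi_s)$. Also $W((1-\eta)\tau)=\Phi(f)+\tau\cdot f'$. So the right side of (2) is at least
$$\Phi(f)-\Phi(f')\ge\eta\sum_e f_e\ell_e(f'_e)\ge\eta(1-\eta)^pC(f).\qquad\square$$

Next we show that very large tolls are unnecessary.

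**Lemma 2.2.** *There are a constant $\kappa$, a feasible toll vector $\tau^*$ with entries at most $\kappa\,\mathrm{OPT}$, and an equilibrium $f^*$ for $\tau^*$ with $C(f^*)\le(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Take feasible tolls with support $X$ and an equilibrium $f$ of cost at most $(1+\varepsilon/3)\mathrm{OPT}$. Let $\pi$ be its potential. The potentials of the endpoints of $X$ cut $[0,\pi_t]$ into at most $2b+1$ intervals.

A flow-carrying path crosses an interval $I$ either on one edge of $X$ or entirely on other edges. Let $m_I$ be the flow of the second kind, so that $\sum_I m_I|I|=C(f)$. Fix a small $\iota>0$. For some $j\in\{0,\dots,2b+1\}$, no $m_I$ lies in $(\iota^{j+1},\iota^j]$.

Shrink every interval with $m_I\le\iota^{j+1}$ to a point. This gives a potential $\pi'$ with $\pi'_s=0$ and $L':=\pi'_t\le\iota^{-j}C(f)$. Put $\tau'_e=(\partial_e\pi')^+$ for $e\in X$.

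Obtain $f^-$ from $f$ by removing the paths that are of the second kind for a shrunk interval. Their total flow is $\nu\le(2b+1)\iota^{j+1}$. Edges outside $X$ used by $f^-$ keep their potential difference, and all edges outside $X$ have $\partial_e\pi'\le\ell_e(f_e)$. Therefore
$$\Psi(\pi',\tau')\le\sum_{e\notin X}f_e\partial_e\pi'-\Phi(f^-)=L'-\tau'\cdot f-\Phi(f^-),$$
and $L'-\tau'\cdot f\le C(f)$. The feasible flow $f^-/(1-\nu)$ shows that
$$W((1-\eta)\tau')\le(1-\nu)^{-p-1}\Phi(f^-)+(1-\eta)\tau'\cdot f+2\nu L'.$$

The right side of (2) for $\pi',\tau'$ is thus at most
$$\big(\eta+(1-\nu)^{-p-1}-1+2(2b+1)\iota\big)\,C(f).$$
Choose first $\eta$ and then $\iota$ sufficiently small, and take $\tau^*=(1-\eta)\tau'$. ∎

We call $(\tau^*,f^*)$ the *benchmark*. Let $L_0=1/(2(p+1)(b+1))$. After estimating $W(0)$ within a factor of two, we scale the latencies so that
$$c_0\le\mathrm{OPT}\le L_0/(2+b\kappa)$$
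for a constant $c_0>0$. The potential of $f^*$ then lies in $[0,L_0]$. For any $b$ tolls $\tau$ of size at most $L_0$, the potential of an equilibrium lies in $[0,1]$, because $\pi_t\le(p+1)W(\tau)\le(p+1)(b+1)L_0$.

## 3 Potentials as Cuts

### 3.1 Discretizing the Potentials

Let $\xi$ be a small constant, fixed in Section 6. The constants $\xi,\omega,h$ below are reciprocals of powers of two. Let $H=O(m)$ be a power of two with $H\ge5m/\xi$ such that all of them are multiples of $1/H$. From now on, potentials take values in $\frac1H\mathbb Z$.

An edge of latency zero becomes one arc of capacity $1$ and length $0$. Every other edge $e$ becomes $H$ parallel arcs of capacity $1/H$. Their lengths are $\ell_e(j/H)$ for $j=1,\dots,H$, rounded up to the grid. An arc $a$ with capacity $c_a$ and length $w_a$ has *energy* $c_a(\partial_a\pi-w_a)^+$.

If $|\partial_e\pi|\le1$, the energy of the arcs of $e$ differs from $\Psi_e(\partial_e\pi)$ by at most $2/H$. Rounding a potential down to the grid changes each difference by at most $1/H$. Thus, for potentials of range at most $1$, passing between the exact and discrete versions of any sum below incurs an error of at most $\xi$.

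### 3.2 Lists and Pins

Let $A_1,\dots,A_k\subseteq T$ be disjoint ordered lists, with $k\le b$. A *placement* is a tuple $x\in A_1\times\dots\times A_k$. Each list has a *lower side* and an *upper side*.

A *pin system* for a lower side assigns an edge set $Q(e)$ to each list edge, such that $Q(e)\cup\{e\}\subseteq Q(e')$ whenever $e<e'$. For an upper side, we require this whenever $e>e'$. The *full* pin system consists of all earlier list edges on a lower side, and of all later ones on an upper side.

We extend potentials by coordinates $\alpha_i,\beta_i$ for $i\le k$. The *levels* of $\pi$ are $u=(\pi_s,\pi_t,\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$. The intended toll on $x_i$ is $\beta_i-\alpha_i$. We say that $\pi$ *obeys* $x$ if the following hold for every $i$.

- The tail of $x_i$ has potential at most $\alpha_i$, and its head has potential at least $\beta_i$.
- If the lower side has a pin system $Q$, both ends of every edge in $Q(x_i)$ have potential at most $\alpha_i$.
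- If the upper side has a pin system $Q$, both ends of every edge in $Q(x_i)$ have potential at least $\beta_i$.

The energy of $\pi$ at $x$ is
$$\mathcal E_x(\pi)=\sum_{a\notin x}c_a(\partial_a\pi-w_a)^++\sum_i\Big[(\alpha_i-\pi_{\mathrm{tail}(x_i)})^++(\pi_{\mathrm{head}(x_i)}-\beta_i)^+\Big].$$

**Lemma 3.1.** *Suppose that all sides have pin systems, and fix levels $u$ in $[0,1]$ with $\alpha_i<\beta_i$. There is a network of polynomial size whose finite cuts correspond to the pairs $(x,\pi)$ in which $\pi$ has values in $[0,1]$, has levels $u$ and obeys $x$. The capacity of the cut is $\mathcal E_x(\pi)$.*

*Proof.* Take a source $\bar s$, a sink $\bar t$, and nodes $(v,\theta)$ for $v\in V$ and *times* $\theta\in\{1/H,\dots,1\}$. Join $(v,\theta)$ to $(v,\theta+1/H)$ by an infinite arc. The source side $S$ of a finite cut then defines a potential by
$$(v,\theta)\in S\iff\pi_v<\theta.$$
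Infinite arcs from $\bar s$ and to $\bar t$ fix $\pi_s$ and $\pi_t$.

An arc $a=(v,v')$ has a *copy* $a^\theta$ from $(v,\theta)$ to $(v',\theta+w_a)$, of capacity $c_a/H$, whenever both nodes exist. The copies leaving $S$ have total capacity $c_a(\partial_a\pi-w_a)^+$.

For a list $A_i=(e_1,\dots,e_n)$, take nodes $z_{i,1}=\bar s,\ z_{i,2},\dots,z_{i,n},\ z_{i,n+1}=\bar t$ and infinite arcs $z_{i,j+1}\to z_{i,j}$. The cut selects $x_i=e_j$ for the last $j$ with $z_{i,j}\in S$.

If $v$ is the tail of $e_j$ or an end of an edge in its lower pin set, add infinite arcs $z_{i,j}\to(v,\theta)$ for $\theta>\alpha_i$. If $v$ is the head of $e_j$ or an end of an edge in its upper pin set, add infinite arcs $(v,\theta)\to z_{i,j+1}$ for $\theta\le\beta_i$. Since pin sets are nested, these arcs say exactly that $\pi$ obeys $x$.

Finally, delete all copies $e^\theta$ with $e\in A_i$ and $\alpha_i<\theta\le\beta_i$. Among them, exactly those of $x_i$ leave $S$. The remaining capacity is $\mathcal E_x(\pi)$. ∎

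Let $P(x,u)$ be the least capacity of a cut that selects $x$.

### 3.3 Simple Functions

We identify list edges with their positions. A *region* is a set of placements defined by conditions of two kinds: $x_i\in A_i'$ for a subset $A_i'\subseteq A_i$, and $x_j\le\psi(x_i)$ for a non-decreasing function $\psi$.

The negation of a condition is again a condition. So is every strict or weak comparison between $\psi(x_i)$ and $\psi'(x_j)$ for non-decreasing $\psi,\psi'$. Regions are closed under intersection, and one condition per ordered pair $(i,j)$ suffices.

A *simple function* is a rational linear combination of indicators of regions. Its *size* is the number of terms. Sums and products of simple functions are simple. The next proof follows Chan [5].

**Lemma 3.2.** *The sum of a simple function over all placements can be computed in time polynomial in $N$ and the length of its description.*

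*Proof.* We sum, more generally, a product $\prod_i w_i(x_i)$ over a region. Conditions on one variable are absorbed into the weights. The remaining conditions confine $x_k$ to an interval, from a maximum of lower bounds to a minimum of upper bounds. Each bound is a non-decreasing function of one other variable.

Branch on the first bounds that attain the maximum and the minimum, and require the interval to be non-empty. This adds region conditions on $x_1,\dots,x_{k-1}$. The sum of $w_k$ over the interval is a difference of two prefix sums, each depending on one variable. We obtain at most $2k^2$ instances with $k-1$ variables. ∎

**Lemma 3.3.** *Given the network of Lemma 3.1 and constants $\delta,R>0$, one can partition the placements in polynomial time into a constant number of regions. For each region one obtains additional infinite arcs and a flow $\varphi$ in the enlarged network. For every $x$ in the region, no additional arc leaves a finite cut selecting $x$, and*
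$$\min\{P(x,u)-\delta,\ R\}\le|\varphi|\le P(x,u).$$

*Proof.* For $k=0$, take a maximum flow. Otherwise we build a decision tree, starting from the zero flow and stopping whenever $|\varphi|\ge R$.

Let $\rho_{ij}(a,c)$ be the maximum flow from $z_{i,a}$ to $z_{j,c+1}$ in the current residual network. It is non-decreasing in $a$ and non-increasing in $c$. By the max-flow min-cut theorem,
$$P(x,u)-|\varphi|\le\sum_{i,j}\rho_{ij}(x_i,x_j).$$
The placements for which all terms are less than $\delta/k^2$ form a leaf.

Divide the other placements according to the first pair $(i,j)$ with $\rho_{ij}(x_i,x_j)\ge\delta/k^2$. This condition has the form $x_j\le\psi(x_i)$. Enforce it by infinite arcs $z_{j,c}\to z_{i,a}$, where $a$ is the least position with $\psi(a)\ge c$, or $|A_i|+1$ if there is none.

Now every finite cut has residual capacity at least $\delta/k^2$. Augment $\varphi$ by this amount and continue. The depth of the tree is at most $\lceil Rk^2/\delta\rceil$. ∎

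We decompose each such flow into weighted simple $\bar s$–$\bar t$ paths, called *lanes*, and discard cycles. An *exit* of a lane from a cut $S$ is an arc of the lane that leaves $S$. The weighted number of exits is at most the capacity of $S$.

## 4 Ordering the Candidate Edges

For distinct non-negative integers $j,j'$, let $\mathrm{split}(j,j')$ be the most significant bit in which they differ.

**Lemma 4.1.** *Consider a path whose arcs are numbered $0,1,\dots$ and whose nodes are declared inside or outside. Suppose that it starts inside, ends outside and has at most $r$ exits. Then there are an exit $j^*$ and a set $B$ of at most $r$ bit positions with the following property. Every arc $j\ne j^*$ with $\mathrm{split}(j,j^*)\notin B$ has both ends inside if $j<j^*$, and both ends outside if $j>j^*$.*

*Proof.* Append outside nodes until the number of arcs is a power of two. Halve the path repeatedly, keeping a half that starts inside and ends outside. This leaves an exit $j^*$.

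A discarded left half starts and ends inside, and a discarded right half starts and ends outside. Unless such a half contains an exit, all its nodes are on the same side. Each discarded half consists of the arcs with one value of $\mathrm{split}(\cdot,j^*)$. Let $B$ contain these values for the discarded halves that contain an exit. ∎

Let $\pi^*$ be the rounded potential of the benchmark. Let $E^*$ be its energy on the arcs without a benchmark toll. By (1),
$$E^*\le C(f^*)-\Phi(f^*)+\xi\le1.\tag{3}$$

**Proposition 4.2.** *In polynomial time one can sample disjoint lists $A_1,\dots,A_k$ and levels $u^0=(0,L,\alpha^0_1,\beta^0_1,\dots)$ with $0\le\alpha^0_i<\beta^0_i\le L\le L_0$. With probability at least $H^{-1}(\log N)^{-O(1)}$, the following hold.*

1. *$L=\pi^*_t$, and each $A_i$ contains a benchmark edge $x^*_i$ with $\beta_i^0-\alpha_i^0\le\partial_{x_i^*}\pi^*$.*
2. *With full pin systems, $P(x^*,u^0)\le E^*+(2b+3)\xi$.*

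*Proof.* All guesses are uniformly random, and a run with inconsistent guesses is abandoned. Guess $L$. Color $T$ randomly with $b$ colors, and assume that the tolled benchmark edges receive distinct colors. Write $x^*_i$ for the one of color $i$. Divide $(0,1]$ into half-open *buckets* of length $\xi$.

Each round processes a new pair consisting of a color $i$ and a bucket $(\theta^-,\theta^+]$. It produces two lists of edges of color $i$, both containing $x_i^*$.

- In the *lower list*, the tail of $x_i^*$ and both ends of all earlier edges have $\pi^*\le\theta^+$.
- In the *upper list*, the head of $x_i^*$ and both ends of all later edges have $\pi^*\ge\theta^-$.

*The current lists.* For color $i$, let $\alpha_i$ be the top of its lowest processed bucket and $\beta_i$ the bottom of its highest one. The color is *active* if $\alpha_i<\beta_i$. For an active color, take the lower list of the lowest bucket and the upper list of the highest bucket.

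Keep an edge $e$ if it is in both lists and no edge both precedes $e$ in the lower list and follows $e$ in the upper list. The edge $x_i^*$ is kept, since $\alpha_i<\beta_i$. The two orders agree on the kept edges, which form $A_i$.

With full pins on the active colors, $\pi^*$ obeys $x^*$. Let $S^*$ be the corresponding cut. Its capacity is at most $b+1$.

*One round.* Suppose that property 2 fails for the current lists and levels. Apply Lemma 3.3 with $\delta=\xi$ and $R=b+1$, and guess the region of $x^*$. Its flow has value greater than $E^*+(2b+2)\xi$.

Call an arc leaving $S^*$ *new* if it is a copy of some $x_i^*$ at a time in a bucket not yet processed for $i$. The other arcs leaving $S^*$ have capacity at most $E^*+2b\xi$, because each color has undeleted copies in at most two processed buckets. So the lanes with only new exits weigh more than $2\xi$. The lanes with more than $r=\lceil(b+1)/\xi\rceil$ exits weigh at most $\xi$.

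Sample a lane in proportion to its weight. With constant probability it has at most $r$ exits, all of them new. Lemma 4.1 then gives an exit $j^*$, which is a copy of some $x_i^*$, and a set $B$. Guess $i$, the bucket of this copy, the set $B$, and the bits of $j^*$ in $B$.

Consider the positions of the lane that have these bits and carry a copy of an edge of color $i$ at a time in that bucket. Those before $j^*$ have both ends in $S^*$, and those after $j^*$ have both ends outside. Ordering their edges by first occurrence gives the lower list. Ordering them by last occurrence gives the upper list.

There are only $b/\xi$ pairs, so property 2 holds after at most that many successful rounds. We guess when to stop and output the lists of the active colors. Each round succeeds with probability $(\log N)^{-O(1)}$. ∎

## 5 Detecting Spurious Placements

In this section we fix $k\ge1$ lists and levels $u^0$ as in Proposition 4.2, with $\beta_i^0-\alpha_i^0\ge\omega$ for a constant $\omega\le1$. We also fix $y\in[0,1]^k$, the intended flows on the tolled edges.

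### 5.1 The Gain of a Placement

Write $P(x)=P(x,u^0)$ for the full pin systems on the original lists. Call $x$ *relevant* if $P(x)\le2$. For relevant $x$, let $\pi^x$ attain $P(x)$. By truncation we may assume that its values lie in $[0,L]\subseteq[0,1/2]$. Define
$$K_x(\pi)=\mathcal E_x(\pi)+\lambda(u),\qquad\lambda(u)=\sum_i y_i(\beta_i-\alpha_i)-(\pi_t-\pi_s),$$
where $u$ denotes the levels of $\pi$.

A *state* $\Sigma$ consists of sublists of the $A_i$ and pin systems for some of their sides, which we call *resolved*. Lower pin sets contain only earlier edges of the original list, and upper pin sets only later ones. For a relevant placement in the sublists, the *gain* is
$$\Gamma_\Sigma(x)=K_x(\pi^x)-\min\{K_x(\pi):\ \pi\text{ obeys }x\text{ in }\Sigma,\ \max\pi-\min\pi\le1\}.$$
We have $0\le\Gamma_\Sigma(x)\le R:=2k+3$. Resolving a side cannot increase the gain.

Let $\Gamma$ be the gain for the original lists with no side resolved. It measures how much the value at $x$ depends on the pins and on the prescribed levels. Section 6 shows that $\Gamma(x^*)$ is tiny and that any placement with small gain is good enough. Our aim here is the following test.

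**Proposition 5.1.** *For every $g\in(0,1]$ there is $\zeta>0$, depending computably only on $g,k,\omega$, with the following property. In expected polynomial time one can construct a simple function $\Theta$ of size $O(N)$ such that, for every relevant $x$, we have $\Theta(x)\in\{0,1\}$ and*
$$\Gamma(x)\ge g\ \Rightarrow\ \Theta(x)=1,\qquad\Gamma(x)\le\zeta\ \Rightarrow\ \Theta(x)=0.$$

We resolve the $2k$ sides one at a time. Each step loses much of the gain, but keeps a positive amount that depends only on $g,k,\omega$. We use three elementary operations.

**Slicing.** Let $\pi$ attain the minimum defining $\Gamma_\Sigma(x)$. Translate it so that $d=\pi-\pi^x$ has minimum $0$. Then $d\le2$. For an interval $I=[a,a']$, put
$$d_I=\min(d,a')-\min(d,a),\qquad\mathrm{drop}(I)=K_x(\pi^x+\min(d,a))-K_x(\pi^x+\min(d,a')).$$
Drops are additive, and $\mathrm{drop}([0,2])=\Gamma_\Sigma(x)$.

The function $K_x$ is a sum of convex functions of differences of two coordinates. On each pair of coordinates, the differences of $d_I$ and $\min(d,a)$ have the same sign. Hence
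$$K_x(\pi^x+d_I)\le K_x(\pi^x)-\mathrm{drop}(I).\tag{4}$$
Moreover, $\pi^x+d_I$ obeys $x$ in $\Sigma$, since each of its coordinate differences lies between those of $\pi^x$ and $\pi$.

**Moving a level inward.** Raising $\alpha_i$ or lowering $\beta_i$ by $\delta$ preserves obedience. It increases $\mathcal E_x$ by $\delta$ and does not increase $\lambda$.

**Sorting.** The function $K_x$ is submodular, and difference constraints are preserved by pointwise minima and maxima. Thus sorting several potentials in each coordinate does not increase the sum of their $K_x$-values. It also preserves every difference constraint that all of them satisfy.

Given $g$, we fix
$$J=2k+3+\frac8\omega,\qquad g_1=\frac g{2J},\qquad\mu=\frac{g_1}{32k},\qquad r=\Big\lceil\frac{16R}{g_1}\Big\rceil,$$
$$h\le\min\Big\{\mu,\ \frac\omega4,\ \frac g{4(2k+1)(2k+2)}\Big\},\qquad g_2=\frac{gh}8 .$$

### 5.2 Pin Systems from Lanes

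Let $\Sigma$ have an unresolved side. Let $\Sigma^+$ be obtained by giving every unresolved side the full pin system of its current list.

Consider a multiple $\gamma\le\omega/4$ of $h$ and levels $u\in u^0+\{0,\gamma\}^{2k+2}$. Apply Lemma 3.3 to the network of $\Sigma^+$ and $u$, with accuracy $g_1/8$ and bound $R$. Consider a region whose flow has value at most $R$. There are constantly many choices of $\gamma$, $u$ and the region, and we carry out the following construction for each.

For an unresolved lower side of list $i$, a *visit* is an occurrence on a lane of a copy $e^\theta$, where $e$ is in the current list and
$$\alpha_i^0<\theta\le\alpha_i^0+\gamma-h.$$
It is a *record* if no visit of this side to a later edge precedes it on the lane. Let $\Lambda(e,\theta)$ be the set of lanes with a record at $e$ at a time at least $\theta$. The copy $e^\theta$ is *marked* if $\Lambda(e,\theta)$ weighs at least $\mu$. For each fixed $e$, the lanes with an unmarked record at $e$ therefore weigh less than $\mu$.

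For an unresolved upper side, visits have times $\beta_i^0+h<\theta\le\beta_i^0+\gamma$. A visit is a record if no visit of this side to an earlier edge follows it, and $\Lambda(e,\theta)$ uses times at most $\theta$. On either side, the records of a lane occur in list order.

We describe the remaining notions for a lower side. For an upper side, exchange earlier with later, lower with upper, and inside with outside.

A *scheme* is specified by a lane, a number $n\le r$, and an unresolved upper side, if one exists. It consists of the edges that have a marked record on the lane. The *chosen record* of such an edge is its $n$-th marked record, or its last one if it has fewer. Each edge of the scheme has three indices:

1. its position in the current list;
2. the position of its chosen record on the lane;
3. the number of records of the specified upper side before its chosen record, or zero if no such side exists.

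All three indices are non-decreasing in list order. The *labels* of two edges are the pairs $(c,\mathrm{split}(a,a'))$, where $a\ne a'$ are their $c$-th indices. Two edges have at most three labels. For a set $B$ of labels, put
$$Q_B(e)=\{e'<e\text{ in the scheme}:\ \text{no label of }e',e\text{ lies in }B\}.$$

Divide the scheme into at most $2^{|B|}$ *$B$-classes*, according to the index bits named in $B$. On each class, $Q_B$ is a pin system. Indeed, two edges of one class have no label in $B$. Furthermore, for $e<e'<e''$, every label of $e,e''$ is a label of $e,e'$ or of $e',e''$.

Let $S$ be a finite cut. An edge is *low* if one of its copies at a visit time has both ends in $S$. It is *firmly low* if a marked copy does. A lane *suits* $(e,S)$ if one of its schemes contains $e$ and has a set $B$ of at most $2r$ labels for which all edges of $Q_B(e)$ are firmly low.

The next lemma selects very few schemes for each edge, simultaneously for all cuts. The doubly logarithmic bound is what will keep $\Theta$ small.

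**Lemma 5.2.** *There is $r'$, depending only on $g,k,\omega$, with the following property. In expected polynomial time one can assign to each edge $e$ a set $\mathrm{Sch}(e)$ of $O(\log\log N)$ schemes containing $e$, using $O(\log^2N)$ schemes altogether. Whenever $S$ has capacity at most $R$ and the lanes suiting $(e,S)$ weigh at least $\mu$, some scheme in $\mathrm{Sch}(e)$ has a set $B$ with $|B|\le r'$ for which all edges of $Q_B(e)$ are low.*

*Proof.* Let $I$ be an interval of the list. A lane is *mixed* on $I$ if the ends of its records at edges of $I$ are not all on one side of $S$. Call $I$ *clean* if the mixed lanes weigh at most $\mu/8$.

*Step 1: clean intervals.* We construct constantly many subsets of $I$, independently of $S$. If $I$ is clean, one of them will contain all firmly low edges of $I$ and only low edges.

For an edge $e'$ with a marked copy, let $\Lambda(e')=\Lambda(e',\theta)$, where $\theta$ is its latest marked time. This set weighs at least $\mu$.

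Choose *representatives* in $I$ greedily. Call a lane covered if it has a record at a representative. While the covered part of some $\Lambda(e')$ with $e'\in I$ weighs less than $\mu/2$, make $e'$ a representative. There are at most $4R/\mu$ representatives.

Put $\mu'=\mu^2/(32R)$. For each representative $v$, choose an integer $0\le c_v\le R/\mu'$. Let $U_v$ be the smallest of the nested sets $\Lambda(v,\theta)$, including the empty set, that weighs at least $c_v\mu'$. Choices for which no such set exists are ignored. Let $U=\bigcup_vU_v$, and output
$$\{e'\in I:\ \Lambda(e')\cap U\text{ weighs more than }\mu/8\}.$$

Suppose that $I$ is clean. The lanes having a record at $v$ with both ends in $S$ form one of the nested sets. Choose $c_v$ by rounding its weight down to a multiple of $\mu'$. Then $U_v$ is a subset of this set and misses less than $\mu'$ of its weight.

If $e'$ is output, some lane of $\Lambda(e')\cap U$ is not mixed. That lane has a record inside $S$, so $e'$ is low. Conversely, if $e'$ is firmly low, every lane of $\Lambda(e')$ has a record inside $S$. Then $\Lambda(e')\cap U$ weighs at least $\mu/2-\mu/8-\mu/8$, so $e'$ is output.

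*Step 2: all edges before $e$.* Divide these edges into blocks according to the split of their list position with that of $e$. There are $O(\log N)$ blocks, and each is an interval. Scan them in order. Repeatedly take a maximal, possibly empty, clean union of consecutive blocks, and then skip one block.

Each union together with its skipped block is an interval that is not clean. Records at disjoint intervals occupy disjoint stretches of a lane. The weighted number of changes of side on all lanes is at most $2R$. Hence at most $16R/\mu$ blocks are skipped.

Enumerate all choices of skipped blocks and of one output of Step 1 for each remaining interval. Taking unions gives a family $\mathcal D(e)$ of $(\log N)^{O(1)}$ edge sets, independent of $S$. For every $S$, some $D\in\mathcal D(e)$ contains only low edges and contains all firmly low edges before $e$ outside the skipped blocks.

*Step 3: sampling.* Put $r'=2r+\lceil16R/\mu\rceil$. Say that $D$ *accepts* a lane if a scheme of the lane contains $e$ and has $Q_B(e)\subseteq D$ for some $|B|\le r'$. The set $D$ from Step 2 accepts every lane suiting $(e,S)$, since we can add the labels of the skipped blocks to $B$.

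It therefore suffices to select an accepted lane for every $D\in\mathcal D(e)$ whose accepted lanes weigh at least $\mu$. A batch of $O(\log\log N)$ lanes, sampled by weight, achieves this with probability at least $1/2$. Success can be checked in polynomial time.

Sample $O(\log N)$ batches, and repeat if some edge has no successful batch. Let $\mathrm{Sch}(e)$ consist of the schemes containing $e$ from the first batch that is successful for $e$. ∎

### 5.3 Resolving One Side

Given a scheme containing $x_i$ and a label set $B$, let $\Sigma_B$ be the following state. Restrict list $i$ to the $B$-class of $x_i$, and resolve the side of the scheme by $Q_B$. Let $\Sigma_{\rm full}$ be obtained from $\Sigma$ by giving its first unresolved side the full pin system.

**Lemma 5.3.** *If $\Gamma_\Sigma(x)\ge g$, then one of the following holds.*

*(a) $\Gamma_{\Sigma_{\rm full}}(x)\ge g_2$.*

*(b) For some $\gamma$ and $u$, the region containing $x$, and an unresolved side of some list $i$, there are a scheme in $\mathrm{Sch}(x_i)$ and a set $B$ with $|B|\le r'$ such that $\Gamma_{\Sigma_B}(x)\ge g_2$.*

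*Proof. Step 1: choosing a slice.* Divide $[0,2]$ into *bands* of length $h$. Suppose that some band $I$ has drop at least $(2k+1)h$. In $\pi^x+d_I$, move the unresolved levels inward to $\alpha_i^0+h$ and $\beta_i^0$. The result obeys $x$ in $\Sigma^+$, and by (4) it shows a gain of at least $h$. So (a) holds.

Assume that all bands have smaller drop. For each of the $2k+2$ level coordinates, discard a band containing its $d$-value. This loses drop at most $g/4$. Divide the remaining bands into at most $J$ intervals of length at most $\omega/4$. From each interval, repeatedly remove an end band while its drop is less than $g_2$. This loses at most another $g/4$.

Some remaining interval $I$ has drop at least $g_1$, and its first and last bands have drop at least $g_2$. Let $\gamma$ be its length and put $q=\pi^x+d_I$. On every level coordinate, $d_I$ equals $0$ or $\gamma$.

*Step 2: finding lanes.* Move the unresolved levels of $q$ inward to $\alpha_i^0+\gamma$ and $\beta_i^0$. The resulting potential has levels $u\in u^0+\{0,\gamma\}^{2k+2}$ and obeys $x$ in $\Sigma^+$. Let $S$ be its cut.

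Call a copy of $x_i$ *fresh* if its time lies in the half-open interval through which a level of list $i$ was just moved. The arcs leaving $S$ that are not fresh have total capacity $\mathcal E_x(q)$. By (4), $\mathcal E_x(q)\le k+3$, so $S$ has capacity at most $R$.

Let $S'$ be a minimum cut selecting $x$ in the same network, and let $P'$ be its capacity. If $P'\le\mathcal E_x(q)+g_1/2$, its potential has $K_x$-value at most $K_x(q)+g_1/2$. This gives (a).

Otherwise, consider the flow for the region of $x$. Its value is at most $R$ and at least $P'-g_1/8$. Discard the following lanes.

| Lanes discarded | Weight at most |
|---|---|
| with an exit from $S$ that is not fresh | $\mathcal E_x(q)$ |
| re-entering $S'$ | $g_1/8$ |
| with more than $r$ exits from $S$ | $R/r\le g_1/16$ |
| using a fresh copy whose time is not a visit time | $2kh\le g_1/16$ |
| with an unmarked record at some $x_i$ | $2k\mu\le g_1/16$ |

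Lanes of total weight at least $g_1/16=2k\mu$ remain.

*Step 3: every remaining lane suits $(x_i,S)$ for some side.* Call an upper visit of list $j$ *early* if its edge precedes $x_j$. By the pins, both its ends are inside $S$ and $S'$. Call a lower visit of list $j$ *late* if its edge follows $x_j$. Both its ends are outside $S$ and $S'$. Here we use $\gamma<\beta_j^0-\alpha_j^0$.

Since the lane does not re-enter $S'$, all early visits precede all late visits. Let the *core* of the lane run from the head of the last early visit to the tail of the first late visit. Use $\bar s$ or $\bar t$ if there is no such visit.

Declare all nodes before the core inside and all nodes after it outside. On the core, use membership in $S$. Lemma 4.1 gives an exit in the core and at most $r$ bit positions. This exit is fresh, so it is a visit to some $x_i$. Suppose that it is a lower visit. The upper case is symmetric.

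No late visit precedes the exit, so it is a record, and hence it is marked. All lower visits to $x_i$ are exits from $S$. Thus our exit is the $n$-th marked record at $x_i$ for some $n\le r$. Take the scheme with this $n$ and with the side of the last early visit, if there is one.

Consider the chosen record of an edge before $x_i$ in this scheme. If it lies in the core, then by Lemma 4.1 both its ends are in $S$, unless its second index gives one of at most $r$ labels with $x_i$.

Suppose that it lies before the core. The last early visit is a record of its side, and all previous records of that side are early as well. These records cut the part before the core into stretches, each of which starts inside $S$. At most $r$ stretches contain an exit, and the others lie entirely in $S$. On each stretch, the third index is constant and smaller than that of $x_i$. So at most $r$ further labels cover all exceptions.

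Let $B$ consist of these at most $2r$ labels. Every edge of $Q_B(x_i)$ is firmly low, as claimed.

*Step 4: the new pins.* For one of the at most $2k$ sides, the suiting lanes weigh at least $\mu$. Lemma 5.2 provides a scheme in $\mathrm{Sch}(x_i)$ and a set $B$.

Suppose that the side is a lower side. Both ends of every edge in $Q_B(x_i)$ have $q\le\alpha_i^0+\gamma-h$ and $\pi^x\le\alpha_i^0$. Let $I'$ be the last band of $I$. Then
$$\pi^x+d_{I'}=\max\{\pi^x,\ q-(\gamma-h)\}$$
is at most $\alpha_i^0$ at these ends. Its level $\alpha_i$ is at least $\alpha_i^0$, so it obeys $x$ in $\Sigma_B$.

For an upper side, the ends have $q\ge\beta_i^0+h$ and $\pi^x\ge\beta_i^0$. Let $I'$ be the first band of $I$. Then $\pi^x+d_{I'}=\min\{q,\pi^x+h\}$ is at least $\beta_i^0+h$ at these ends, while its level $\beta_i$ is at most $\beta_i^0+h$.

In both cases, (4) gives $\Gamma_{\Sigma_B}(x)\ge\mathrm{drop}(I')\ge g_2$. ∎

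### 5.4 Constructing the Test

Lemma 5.3 gives a disjunction of polylogarithmically many cases. Expanding it directly would produce too many terms. We arrange that only $O(\log\log N)$ cases hold at once, so that a polynomial of low degree represents the disjunction exactly.

*Proof of Proposition 5.1.* We prove the assertion for every state, by induction on the number $\nu$ of unresolved sides. We write $\zeta_\nu(g)\le g$ for the lower threshold. The size will be $2^{O((\log\log N)^{\nu+1})}$.

*Base case.* Let $\nu=0$ and $g'=g\omega/32$. If $\Gamma_\Sigma(x)\ge g$, some interval of length $\omega/4$ has drop at least $4g'$. Round the levels of its slice to $u^0+h\mathbb Z$, rounding $\alpha_i$ and $\beta_i$ inward. This increases $K_x$ by at most $(2k+4)h$, since $s$ and $t$ are each incident with one arc of capacity $1$. In this case we choose $h$ small enough that $(2k+4)h\le g'$.

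Thus one of constantly many level vectors $u$ satisfies
$$P_\Sigma(x,u)+\lambda(u)\le P(x)+\lambda(u^0)-3g',$$
where $P_\Sigma$ refers to the pins of $\Sigma$. Apply Lemma 3.3 with accuracy $g'$ and bound $R$ to each $P_\Sigma(\cdot,u)$ and to $P$. Denote the resulting flow values by $v_u(x)$ and $v(x)$. Set $\Theta(x)=1$ if
$$v_u(x)+\lambda(u)\le v(x)+\lambda(u^0)-2g'$$
for some $u$, and $\Theta(x)=0$ otherwise.

This is a simple function of constant size, and it equals $1$ when the gain is at least $g$. Conversely, the inequality forces $v_u(x)<R$. Then $P_\Sigma(x,u)\le v_u(x)+g'$, and so $\Gamma_\Sigma(x)\ge g'$. Take $\zeta_0(g)=g'/2$.

*Inductive step.* Define thresholds
$$t_{r'}=g_2,\qquad t_{j-1}=\zeta_{\nu-1}(t_j)/2\quad(1\le j\le r').$$
For a fixed scheme, let $\Theta_B$ be the test for $\Sigma_B$ with upper threshold $t_{|B|}$. It is obtained by adding the tests for the $B$-classes, each multiplied by the indicator of its class. Call $B$ *minimal at $x$* if
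$$\Theta_B(x)\prod_{B'\subsetneq B}\big(1-\Theta_{B'}(x)\big)=1.\tag{5}$$
If $\Gamma_{\Sigma_B}(x)\ge g_2$, some subset of $B$ is minimal at $x$.

We claim that only constantly many sets of size at most $r'$ are minimal at $x$. Suppose that $B_1,\dots,B_M$ are minimal, have size $j\ge1$, and form a sunflower with core $B_0$, where $M\ge4$. That is, all pairwise intersections equal $B_0$. Then
$$\Gamma_{\Sigma_{B_n}}(x)>2t_{j-1}\quad(1\le n\le M),\qquad\Gamma_{\Sigma_{B_0}}(x)<t_{j-1}.$$

Take minimizing potentials for $B_1,\dots,B_M$. Translate them so that they agree on the level of the side being resolved, and sort them in each coordinate.

An edge of $Q_{B_0}(x_i)$ has at most three labels with $x_i$. It therefore belongs to all but at most three of the sets $Q_{B_n}(x_i)$. Hence the lowest $M-3$ sorted potentials obey $x$ in $\Sigma_{B_0}$. For an upper side, the highest $M-3$ do. All $M$ obey $x$ in $\Sigma$ and have range at most $1$. It follows that
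$$2Mt_{j-1}<\sum_n\Gamma_{\Sigma_{B_n}}(x)\le(M-3)\,\Gamma_{\Sigma_{B_0}}(x)+3R,$$
so $M<3R/t_0$. A family of more than $j!(M-1)^j$ sets of size $j$ contains a sunflower with $M$ members [6]. This proves the claim.

Now let $Z(x)$ be the sum of two parts. The first is the test for $\Sigma_{\rm full}$ with threshold $g_2$. The second is the sum of (5) over all $\gamma$, $u$, regions, unresolved sides, schemes and sets $|B|\le r'$. Each term is multiplied by the indicators that $x$ lies in the region and that the scheme belongs to $\mathrm{Sch}(x_i)$.

The function $Z$ is simple. By the claim and Lemma 5.2, its values at relevant placements are integers between $0$ and some $z=O(\log\log N)$. Define
$$\Theta=1-\prod_{n=1}^{z}\Big(1-\frac Zn\Big).$$
At relevant placements, this is the indicator of $Z\ge1$.

If $\Gamma_\Sigma(x)\ge g$, Lemma 5.3 gives $Z(x)\ge1$. Put $\zeta_\nu(g)=\min_j\zeta_{\nu-1}(t_j)$. If $\Gamma_\Sigma(x)\le\zeta_\nu(g)$, every test for a child state returns $0$, and so $Z(x)=0$.

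If the child tests have size at most $\sigma\ge2$, then $Z$ has size $(\sigma\log N)^{O(1)}$. Hence $\Theta$ has size $(\sigma\log N)^{O(\log\log N)}$, which is the claimed bound. The recursion has depth $2k$ and visits $(\log N)^{O(1)}$ states. ∎

## 6 The Approximation Scheme

### 6.1 Proof of Theorem 1.1

Put $\eta=\varepsilon/(2p)$ and $g=\varepsilon\eta c_0/6$. Let $\zeta(\omega)$ be the least threshold of Proposition 5.1 over $1\le k\le b$. Set $\omega_0=1$ and choose successively
$$12b\,\omega_{j+1}\le\min\{\omega_j,\ g,\ \zeta(\omega_j)\}\quad(0\le j\le b),\qquad\xi=\omega_{b+1}.$$
These choices are not circular, since $\zeta$ depends neither on $\xi$ nor on $H$.

**Algorithm 1: One run of the approximation scheme**

1. Sample lists and levels by Proposition 4.2. Put $\tau_i=\beta_i^0-\alpha_i^0$.
2. Choose $j\le b$ such that no $\tau_i$ lies in $[\omega_{j+1},\omega_j)$. Discard the lists with $\tau_i<\omega_{j+1}$, and set $\omega=\omega_j$.
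3. For each remaining list, guess a multiple $y_i\in[0,1]$ of $\xi$.
4. Construct $\Theta$ and search for a relevant placement $x$ with $\Theta(x)=0$. If no list remains, let $x$ be the empty placement.
5. Return the toll $(1-\eta)\tau_i$ on each $x_i$.

For Step 4, apply Lemma 3.3 to $P$ with accuracy $1/2$ and bound $2$. Let $\mathcal X$ be the union of the regions with flow value at most $3/2$. All its placements are relevant, and it contains every $x$ with $P(x)\le3/2$.

By Lemma 3.2 we can compute $\sum_{x\in\mathcal X}(1-\Theta(x))$. Its terms are $0$ or $1$. If the sum is positive, we find a suitable $x$ by fixing its coordinates one at a time. Otherwise the run is abandoned.

Call a run *successful* if the conclusions of Proposition 4.2 hold and $y_i\le f^*_{x_i^*}\le y_i+\xi$ for all remaining lists. This has probability at least $H^{-1}(\log N)^{-O(1)}$. Consider a successful run, and write $\omega'=\omega_{j+1}\ge\xi$.

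**The benchmark passes the test.** Discarding list $i$ increases $P(x^*)$ by at most $\tau_i$. Hence (3) and Proposition 4.2 give
$$P(x^*)\le C(f^*)-\Phi(f^*)+7b\omega'\le3/2.\tag{6}$$
We have $\tau_i\le\tau^*_{x_i^*}+\xi$, so $y\cdot\tau\le\tau^*\cdot f^*+b\xi$. By (1), $L\ge C(f^*)+\tau^*\cdot f^*-\xi$. Therefore
$$K_{x^*}(\pi^{x^*})=P(x^*)+y\cdot\tau-L\le-\Phi(f^*)+9b\omega'.$$

For a lower bound, let $\pi$ be any potential of range at most $1$. Use $\Psi_e(z)\ge f_e^*z-\Phi_e(f_e^*)$ on the edges outside $x^*$. Use $z^+\ge f^*_{x_i^*}z$ on the two terms belonging to $x_i^*$. Since $\sum_ef_e^*\partial_e\pi=\pi_t-\pi_s$, we obtain
$$K_{x^*}(\pi)\ge-\Phi(f^*)-(b+1)\xi\ge-\Phi(f^*)-2b\omega'.\tag{7}$$

Thus $\Gamma(x^*)\le11b\omega'<\min\{g,\zeta(\omega)\}$. So $x^*\in\mathcal X$ and $\Theta(x^*)=0$, and Step 4 finds a placement $x$ with $\Gamma(x)<g$. If no list remains, the same estimates give $\Gamma(x)<g$ for the empty placement. Combining (6) with (7) for $\pi=\pi^{x^*}$ also gives
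$$L-y\cdot\tau\le C(f^*)+g.\tag{8}$$

**The returned tolls are good.** Regard $\tau$ as a toll vector on the edges of $x$. Let $f$ be any equilibrium for $(1-\eta)\tau$. Its potential lies in $[0,1]$. Round it to the grid, and extend it by taking $\alpha_i$ and $\beta_i$ to be the potentials of the tail and head of $x_i$.

The resulting $\pi$ obeys $x$ when no side is resolved. Before rounding, $\partial_{x_i}\pi\le(1-\eta)\tau_i$. So (1) gives
$$K_x(\pi)\le-W((1-\eta)\tau)+(1-\eta)\,y\cdot\tau+\xi.$$
On the other hand, $\Gamma(x)<g$ implies $K_x(\pi)>P(x)+y\cdot\tau-L-g$. Finally, $\Psi(\pi^x,\tau)\le P(x)+\xi$. Together with (8), these inequalities yield
$$W((1-\eta)\tau)+\Psi(\pi^x,\tau)-(1-\eta)L\le\eta(L-y\cdot\tau)+g+2\xi\le\eta\,C(f^*)+4g.\tag{9}$$

**Repetition.** Perform $H(\log N)^{O(1)}$ runs, so that one is successful with probability at least $3/4$. For each output, evaluate the left side of (9) within $g$ by convex programming. Return the output with the smallest estimate. If some run was successful, Lemma 2.1 shows that every equilibrium $f$ for the returned tolls satisfies
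$$C(f)\le\frac{C(f^*)+6g/\eta}{(1-\eta)^p}\le\frac{1+2\varepsilon}{1-\varepsilon/2}\,\mathrm{OPT}\le(1+5\varepsilon)\,\mathrm{OPT}.$$

The expected running time is polynomial. We stop after four times its bound, returning zero tolls if necessary. This leaves success probability at least $1/2$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

### 6.2 Hardness for Four Commodities

Like the hardness proof in [9], the following reduction starts from directed multicut. Pilipczuk and Wahlström [13] proved that it is W[1]-hard, with parameter $b$, to decide whether deleting $b$ edges separates four given ordered pairs in a digraph.

**Proposition 6.1.** *Consider four commodities, affine latencies and a prescribed candidate set $T$. Unless FPT = W[1], no algorithm with running time $F(b)N^{O(1)}$ achieves a factor below $13/12$.*

*Proof.* Let $T$ be the edge set of the multicut instance, with latency zero. For each pair $(s_i,t_i)$, add a commodity of demand $1$ from a new node $o_i$ to a new node $d_i$. Add edges $o_is_i$ and $t_id_i$ with latency $\ell(z)=z$, and edges $o_it_i$ and $s_id_i$ with latency $1$. Only commodity $i$ can use these four edges.

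If $a$ and $c$ are the flows on $o_is_i$ and $t_id_i$, commodity $i$ has cost $a^2+(1-a)+c^2+(1-c)\ge3/2$. Tolls of $2$ on a multicut give $a=c=1/2$ for every commodity, and total cost $6$.

If the tolled edges do not form a multicut, some pair has a free connecting path. For that commodity, the equilibrium conditions force $a=c=1$, at cost $2$. The total cost is then at least $13/2$. So a factor below $13/12$ would produce a multicut whenever one of size at most $b$ exists. ∎

A randomized algorithm would likewise give a randomized fixed-parameter algorithm for a W[1]-hard problem.

## 7 Conclusions

For one commodity and polynomial latencies of bounded degree with non-negative coefficients, the locations and prices of $b$ tolls can be optimized together within $1+\varepsilon$. The network enters the running time only through a fixed polynomial. This gives a worst-case guarantee for the single-commodity case of the problem that Harks et al. treated heuristically.

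The result classifies the problem and is not a practical method, because the iterated thresholds make $F$ enormous. We have not determined whether a singly exponential dependence on $b$ is possible, or whether the algorithm can be made deterministic. Our results also do not cover two or three commodities, or one origin with many destinations.
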